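# On Empirical Bayes Estimation of Normal Means With Guaranteed Individual and Subgroup Risks

Claude

*Autonomous unpublished manuscript*

Suppose that $k$ normal means, with known common variance, are to be estimated subject to two requirements at every parameter value. No coordinate may have risk above $M$ times that of the usual estimator, and no group containing at least a fraction $\alpha$ of the coordinates may have larger total risk than under the usual estimator. For fixed $1<M<\infty$ and $0<\alpha\le1$, we construct one estimator that meets both requirements exactly. For every prior from which the means are drawn independently, it has asymptotically the smallest Bayes risk that the requirements permit. When $\alpha=1$ it is a minimax estimator attaining the Hodges–Lehmann restricted Bayes risk. For $\alpha<1$ and smooth priors with polynomial tails, the smallest Bayes risk per coordinate is determined up to $o(1/\log k)$, and the same estimator attains it to this accuracy. For $t$ priors with $p$ degrees of freedom and any group size $3\le s\le k$, the best saving is of order $(s/k)^{1/p}$, and a variant of Stein's truncated estimator attains this order.

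KEY WORDS: Stein's truncation; Component risk; Restricted Bayes rule; Heavy-tailed prior; Adaptive estimator.

## 1. INTRODUCTION

Let $X_1,\dots,X_k$ be independent, with $X_i\sim N(\theta_i,1)$. For an estimator $\delta$ of $\theta=(\theta_1,\dots,\theta_k)'$, write
$$D_i(\theta,\delta)=E_\theta(\delta_i(X)-\theta_i)^2-1,\qquad \Delta(\theta,\delta)=-\frac1k\sum_{i=1}^kD_i(\theta,\delta).$$
Thus $D_i$ is the excess component risk over $X$, and $\Delta$ is the saving per coordinate. When the $\theta_i$ are drawn independently from a prior $G$, the expected saving is denoted by $\Delta(G,\delta)$.

The estimator of James and Stein (1961) is minimax, but a few extreme means destroy its saving, and its component risks can be of order $k$ (Efron and Morris 1972). Stein (1981) proposed truncating the observations at an order statistic. Dey and Berger (1983) asked three things of such a rule: that it be minimax, that its component risks be small, and that it adapt to a prior with unknown, possibly heavy, tails. They found good truncation points for $t$ marginals and computed the limiting component risk at one configuration of $\theta$. Their adaptive rule was supported by simulation. How much can be saved by *any* estimator with the first two properties, and whether this can be done without knowing the prior, was not determined.

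We answer these questions for a family of guarantees that also covers subgroups. Given $1<M<\infty$ and an integer $s\le k$, let $\mathcal D$ be the class of estimators such that, for every $\theta$,
$$D_i(\theta,\delta)\le M-1\quad\text{for all } i, \tag{1.1}$$
$$\sum_{i\in S}D_i(\theta,\delta)\le0\quad\text{for all } S\subset\{1,\dots,k\}\text{ with }|S|\ge s. \tag{1.2}$$
For $s=k$, condition (1.2) is minimaxity. For smaller $s$, it protects a user who cares about only some of the means, and the group need not be named in advance. For $s\le2$ it allows only $X$, which is admissible in one and two dimensions (Stein 1956). The benchmark is
$$V_{k,s}(G)=\sup_{\delta\in\mathcal D}\Delta(G,\delta),$$
in which the estimator is allowed to depend on $G$.

Several lines of work bear on parts of this problem. Nonparametric empirical Bayes rules approach the unrestricted Bayes risk (Robbins 1956; Jiang and Zhang 2009), but those results do not give (1.1) or (1.2). Hodges and Lehmann (1952) introduced Bayes rules subject to (1.1); see also Efron and Morris (1971) and Bickel (1983). Koenker and Gu (2026) prove consistency of an empirical version, with the risk bound holding in the limit. Condition (1.2) is domination under a class of weighted losses, for which improved estimators were studied by Brown (1975) and Shinozaki (1980). Our concern is the best possible improvement under an unknown prior.

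Section 2 gives a truncated estimator in $\mathcal D$ and shows that, for $t$-type priors, its saving has the optimal order for every $s\ge3$. Section 3 contains the main result. For $s=\lceil\alpha k\rceil$, a single estimator in $\mathcal D$ attains the limit of $V_{k,s}(G)$ for every $G$, with no moment assumption. Section 4 finds the term of order $1/\log k$ in $V_{k,s}(G)$, for $\alpha<1$ and smooth heavy-tailed priors, and shows that the estimator attains it as well. The longer proofs are in the Appendix.

Throughout, $\phi$ is the standard normal density, $m=G*\phi$ is the marginal density, and $c$, $C$ are positive constants that may change from line to line.

## 2. THE TRUNCATION POINT AND THE SIZE OF THE PROTECTED GROUPS

Let $3\le s\le k$ and $j=\lfloor s/3\rfloor$, and let $Z_{(1)}\le\dots\le Z_{(k)}$ be the ordered $|X_i|$. Put
$$T=\max\{1,Z_{(k-j+1)}\},\qquad W=\max\{1,Z_{(\lceil k/2\rceil)}\},$$
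so that $W\le T$. With $H(x)=\max\{-1,\min(x,1)\}$ and $c_0=\min\{1/6,(M-1)/3\}$, define
$$\delta_i^T(X)=X_i-\frac{c_0}{T}\Big\{\frac34H(X_i/T)+\frac14H(X_i/W)\Big\}. \tag{2.1}$$
Each term is a truncation of the kind proposed by Stein (1981). For $j=1$, the first term is close to the maximum-norm estimator of Maruyama (2014).

**Theorem 2.1.** The estimator $\delta^T$ belongs to $\mathcal D$. For every $\theta$ and every $S$ with $|S|\ge s$,
$$\frac1{|S|}\sum_{i\in S}D_i(\theta,\delta^T)\le-\frac{c_0}6E_\theta T^{-2},\qquad \Delta(\theta,\delta^T)\ge\frac{c_0}8E_\theta(TW)^{-1}. \tag{2.2}$$

*Proof.* The function $\gamma=\delta^T-X$ is bounded and Lipschitz, so Stein's identity gives $D_i=E_\theta(2\partial_i\gamma_i+\gamma_i^2)$. We have $\gamma_i^2\le c_0^2/T^2$ and, almost everywhere,
$$\partial_i\gamma_i=\begin{cases}0,&|X_i|>T,\\ c_0/T^2,&|X_i|=T,\\ -\dfrac{3c_0}{4T^2}-\dfrac{c_0}{4TW}1\{|X_i|<W\},&|X_i|<T.\end{cases}$$
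Hence $D_i\le2c_0+c_0^2\le M-1$. At most one index is of the second kind, and at most $j$ are of the first two kinds together. Therefore
$$\sum_{i\in S}(2\partial_i\gamma_i+\gamma_i^2)\le\frac{c_0}{T^2}\Big\{2-\frac32(|S|-j)+c_0|S|\Big\}-\frac{c_0}{2TW}\#\{i\in S:|X_i|<W\}.$$
Since $|S|\ge3j\ge3$, the expression in braces is at most $-|S|/6$. When $S$ contains all indices, the count is at least $\lceil k/2\rceil-1\ge k/4$. ∎

The upper bounds in this article start from the following consequence of (1.2).

**Lemma 2.1.** If $\delta\in\mathcal D$ and $0\le q_i\le1$, then $\sum_iq_iD_i\le(s-\sum_iq_i)_+$ at every $\theta$.

*Proof.* Let $-t$ be the $s$th largest of the $D_i$. Then $0\le t\le1$. Applying (1.2) to the $s$ largest gives $\sum q_i(D_i+t)\le\sum(D_i+t)_+\le st$. ∎

**Theorem 2.2.** Let $G$ have a symmetric, continuously differentiable density $g$ that is nonincreasing on $[0,\infty)$. Suppose that, for some $p>0$, the functions $(1+|t|)^{p+1}g(t)$, its reciprocal, and $(1+|t|)g'(t)/g(t)$ are bounded. Then, for all $3\le s\le k$,
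$$c\,(s/k)^{1/p}\le\Delta(G,\delta^T)\le V_{k,s}(G)\le C\,(s/k)^{1/p},$$
where $c$ and $C$ depend only on $G$ and $M$. In particular, this holds for every scaled $t$ prior with $p$ degrees of freedom.

*Proof.* Marginally, $P(|X_1|>x)\le Cx^{-p}$. Markov's inequality, applied to the number of exceedances, gives $P(W>C)\le1/4$ and $P\{T>C(k/s)^{1/p}\}\le1/4$ for large $C$. The first inequality now follows from (2.2).

For the last inequality, let $\delta\in\mathcal D$. Let $A$ be the $s$th largest of the $|\theta_l|$, and let $A_i$ be the $(s-1)$th largest of those with $l\ne i$. Observe that $|\theta_i|\wedge A=|\theta_i|\wedge A_i$. For $b<\infty$, put
$$q_i=\frac{g(0)}{g(|\theta_i|\wedge A\wedge b)}-1\ \ge0.$$
At least $s$ of these weights equal their maximum, so Lemma 2.1, after rescaling, gives $\sum q_iD_i\le0$. Thus
$$k\Delta(G,\delta)\le-\sum_iE\{(1+q_i)D_i\}.$$

Condition on the $\theta_l$, $l\ne i$, and write $a=A_i\wedge b$. As a function of $t=\theta_i$, the product $U(t)=(1+q_i)g(t)$ equals $g(0)$ for $|t|\le a$ and $g(0)g(t)/g(a)$ for $|t|>a$. Also, $\delta_i$ is now a randomized estimator of a single normal mean. The Bayes risk in that problem is one minus the Fisher information of the marginal (Brown 1971), and convolution reduces Fisher information. Hence
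$$-\int D_iU\,dt\le\int\frac{(U')^2}{U}=\frac{g(0)}{g(a)}\int_{|t|>a}\frac{(g')^2}g\le\frac C{1+a}.$$
Letting $b\to\infty$ gives $\Delta(G,\delta)\le CE(1+A_1)^{-1}$.

Finally, $(1+A_1)^{-1}\le CU_0^{1/p}$, where $U_0=G\{t:|t|>A_1\}$ has the beta distribution with parameters $s-1$ and $k-s+1$. For an integer $l\ge1/p$ we have $EU_0^l\le\{(s+l)/k\}^l$, and Jensen's inequality completes the proof. ∎

*Remark 1.* The theorem gives a way to choose the outer truncation point without knowing the tails. Truncating about $s/3$ observations protects every group of size $s$, and loses only a constant factor against the best estimator in $\mathcal D$ for each of these priors.

## 3. AN OPTIMAL ADAPTIVE ESTIMATOR

From now on $0<\alpha\le1$ and $M$ are fixed, and $s=\lceil\alpha k\rceil$.

The limit of $V_{k,s}(G)$ is the value of a one-dimensional problem. For $Y\sim N(0,1)$, the excess risk of the scalar rule $x+\psi(x)$ is
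$$\rho_\psi(t)=E\{Y+\psi(t+Y)\}^2-1.$$
Let $\Psi=\{\psi:\sup_t\rho_\psi(t)\le M-1\}$. For bounded $f$, put
$$\Gamma_G(f)=\sup\Big\{\int fw\,dG:\ 0\le w\le1,\ \int w\,dG=\alpha\Big\}=\min_u\Big\{\alpha u+\int(f-u)_+dG\Big\}. \tag{3.1}$$
This is $\alpha$ times the conditional value-at-risk of $f$. The second equality is standard (Rockafellar and Uryasev 2002), and Williamson and Menon (2019) use the same functional to measure subgroup risk. Define
$$V^\varepsilon(G)=\sup\Big\{-\int\rho_\psi\,dG:\ \psi\in\Psi,\ \Gamma_G(\rho_\psi)\le-\varepsilon\Big\},\qquad V(G)=V^0(G). \tag{3.2}$$

The estimator solves (3.2) over a confidence set for the prior, of the type used by Ignatiadis and Wager (2022). Put
$$B=\exp\{(\log k)^{1/2}\},\qquad n=\lceil k/B^4\rceil,\qquad\varepsilon_k=n^{-1/2}\log k.$$
For a set $J$ of $n$ indices, let $\hat F_J$ be the empirical distribution function of the $X_l$, $l\in J$, each rounded to a multiple of $1/k$. (Rounding removes any question of measurability.) Write $F_G$ for the distribution function of $G*\phi$, and let
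$$\mathcal G_J=\{G:\ \sup_x|F_G(x)-\hat F_J(x)|\le\varepsilon_k\}.$$
Choose $\psi_J\in\Psi$ to minimize, to within $1/k$,
$$\sup_{G\in\mathcal G_J}\int\rho_\psi\,dG\quad\text{subject to}\quad\Gamma_G(\rho_\psi)\le0\ \text{ for all }G\in\mathcal G_J. \tag{3.3}$$
The constraint is always met by $\psi=0$, which we also use if $\mathcal G_J$ is empty.

Let $N_i=\#\{l\ne i:|X_l|>B\}$ and $\chi_i=\{1-(N_i+1)/j\}_+$, and define
$$\bar\delta_i(X)=X_i+\chi_i\binom kn^{-1}\sum_{J\not\ni i}\psi_J(X_i),\qquad \hat\delta=(1-B^{-1})\bar\delta+B^{-1}\delta^T. \tag{3.4}$$
This definition is used for $k\ge k_0$, where $k_0=k_0(\alpha,M)$ is fixed in the proof. For smaller $k$, take $\hat\delta=\delta^T$ if $s\ge3$ and $\hat\delta=X$ otherwise.

The truncated estimator is what makes the guarantee exact. The rule $\bar\delta$ can violate (1.2) slightly, but it acts only when $T\le B$. There $\delta^T$ gives every protected group a saving large enough to cover the violation.

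Let $G_\theta$ be the empirical distribution of $\theta_1,\dots,\theta_k$, and let
$$\tau_k(G)=\int\min(1,t^2/B^2)\,dG(t).$$

**Theorem 3.1.** There is a constant $C=C(\alpha,M)$ such that the following hold for all $k\ge2$.

(a) $\hat\delta\in\mathcal D$, and the inequalities (1.2) are strict if $s\ge3$.

(b) For every prior $G$ and every $r\ge1$ with $G([-r,r])\ge1-\alpha/8$,
$$V(G)-Cr^2\{(\log k)^{-1/2}+\tau_k(G)\}\le\Delta(G,\hat\delta)\le V_{k,s}(G)\le V(G)+Cr^2k^{-1/2}.$$
In particular, $\Delta(G,\hat\delta)$ and $V_{k,s}(G)$ both converge to $V(G)$ for every fixed $G$.

(c) For every $\theta$ and every $r\ge1$ with $G_\theta([-r,r])\ge1-\alpha/8$,
$$\Delta(\theta,\hat\delta)\ge V(G_\theta)-Cr^2\{(\log k)^{-1/2}+\tau_k(G_\theta)\}.$$

The proof is in Section A.2.

When $\alpha=1$, we have $\Gamma_G(\rho)=\int\rho\,dG$, and the group constraint in (3.2) has no effect. This gives the following answer to the questions arising from Dey and Berger (1983).

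**Corollary 3.1.** For each $1<M<\infty$ there is an estimator that strictly dominates $X$ for all $k\ge3$ and has all component risks at most $M$. For every prior $G$, its Bayes risk per coordinate converges to the Hodges–Lehmann value
$$\inf_{\psi\in\Psi}\int(1+\rho_\psi)\,dG.$$

*Remark 2.* Part (c) of the theorem needs no prior. The sizes of the most extreme means enter its error term only through $\tau_k(G_\theta)$, to which each mean contributes at most $1/k$.

*Remark 3.* The constants in (3.4) were chosen for the proofs, and $k_0$ is very large. No claim is made about the efficiency of $\hat\delta$ at moderate $k$, or about its admissibility.

## 4. THE SECOND-ORDER TERM FOR HEAVY-TAILED PRIORS

The slow rate in Theorem 3.1 is not only a feature of the estimator. Condition (1.2) must also hold under priors that the data cannot distinguish from $G$. Since $\Gamma_G$ is not a smooth functional of $G$, this has a cost even when $G$ is known. Logarithmic rates of similar origin occur in the estimation of nonsmooth functionals (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011).

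Assume the following.

**Condition H.** The prior has an absolutely continuous density $g$ with $\int|g'|<\infty$. The density is bounded below by a positive multiple of a negative power of $1+|t|$, and it has a finite absolute moment of some positive order.

Every $t$ prior satisfies Condition H; the normal prior does not.

By Lemma A.1, the problem defining $V(G)$ has a unique solution $\psi^*$, and its excess risk $\rho^*$ is analytic and not constant. For $\alpha<1$ there is therefore a unique $u^*$ with $G(\rho^*>u^*)=\alpha$. The worst-served group consists of the means with $\rho^*>u^*$. The function $V^\varepsilon(G)$ is concave in $\varepsilon$ and finite near zero, so we may define
$$\lambda=\lim_{\varepsilon\downarrow0}\frac{V(G)-V^\varepsilon(G)}\varepsilon,\qquad \Sigma=\sum_{x:\,\rho^*(x)=u^*}g(x)\,|\rho^{*\prime}(x)|.$$
Here $\lambda$ is the multiplier of the group constraint, and $\Sigma$ is a sum over the boundary of the worst-served group.

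**Theorem 4.1.** Let $\alpha<1$ and let $G$ satisfy Condition H. Then $\lambda$ and $\Sigma$ are finite, and both $V_{k,s}(G)$ and $\Delta(G,\hat\delta)$ equal
$$V(G)-\frac{\pi^2}6\,\frac{\lambda\Sigma}{\log k}+o\Big(\frac1{\log k}\Big).$$

The proof is in Section A.3. Thus knowledge of the prior is worth only $o(1/\log k)$, while the group guarantee can itself cost a term of exact order $1/\log k$. The following example shows that it sometimes does.

*Example.* Let $G$ be a $t$ prior with $p$ degrees of freedom and scale $\sigma$. The Bayes rule has $\psi_G^B=m'/m$ and excess risk $\rho^B=\{2m''/m-(m'/m)^2\}*\phi$. Since $|g^{(l)}|\le C_l\sigma^{-l}g$, as $\sigma\to\infty$ the function $\sigma^2\rho^B(\sigma x)$ converges boundedly to
$$v(x)=\frac{(p+1)\{(p+3)x^2-2p\}}{(p+x^2)^2},$$
and the convergence holds locally uniformly together with the first derivative. The derivative of $v$ is nonzero wherever $v(0)<v(x)<0$.

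Fix a large $\sigma$. Then $\psi_G^B\in\Psi$. As a function of $\alpha$, $\Gamma_G(\rho^B)$ is concave, positive near zero and negative at one, so it has a unique zero $\alpha_c\in(0,1)$. The corresponding level, multiplied by $\sigma^2$, is close to a number in $(v(0),0)$, and $\rho^B$ crosses it with nonzero slope.

For $\alpha<\alpha_c$ the Bayes rule violates the group constraint, so $\lambda>0$ by concavity. As $\alpha\uparrow\alpha_c$, Lemma A.1 and its proof show that $\psi^*\to\psi_G^B$ in $L^2(m)$, so the crossing persists. Hence $\lambda\Sigma>0$ for all $\alpha$ in an interval immediately below $\alpha_c$.

## APPENDIX: PROOFS OF THEOREMS 3.1 AND 4.1

### A.1 Preliminary Lemmas

We use repeatedly that $\rho_\psi(t)$ is convex in $\psi$, and that $\Gamma_G$ is convex and monotone.

**Lemma A.1.**

(a) For $\psi\in\Psi$, the function $\rho_\psi$ is analytic, and each of its derivatives has a bound depending only on $M$ and the order of the derivative.

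(b) If $r\ge1$ and $G([-r,r])\ge1-\alpha/8$, then $V(G)>0$ and $|V^\varepsilon(G)-V(G)|\le Cr^2|\varepsilon|$ for $|\varepsilon|\le c/r^2$.

(c) The supremum $V(G)$ is attained at a unique $\psi^*$, and $\rho^*=\rho_{\psi^*}$ is not constant. Suppose that $\psi_k\in\Psi$, $\limsup\Gamma_G(\rho_{\psi_k})\le0$, and $-\int\rho_{\psi_k}dG\to V(G)$. Then $\rho_{\psi_k}$ and its derivatives converge locally uniformly to $\rho^*$ and its derivatives.

*Proof.* (a) The triangle inequality gives $E\psi^2(t+Y)\le(1+\sqrt M)^2$ for all $t$. Hence $\psi^2$ has uniformly bounded integrals over unit intervals. Now use $\rho_\psi=\psi^2*\phi+2\psi*\phi'$.

(b) Choose $a=r+C$ so that $a^{-2}\le M-1$ and the marginal probability of $|X_1|\ge a$ is at most $\alpha/4$. For $\psi^\circ(x)=-H(x/a)/a$, Stein's identity gives
$$\rho_{\psi^\circ}(t)\le a^{-2}\{-1+2P(|t+Y|\ge a)\}.$$
Thus $\psi^\circ\in\Psi$ and $\Gamma_G(\rho_{\psi^\circ})\le-\alpha/(2a^2)\le-c/r^2$. Taking $w=\alpha$ in (3.1) shows that $\psi^\circ$ has positive saving. Mixing a rule with $\psi^\circ$, with weight $|\varepsilon|r^2/c$ on the latter, moves it from the weaker of the two constraint levels $0$ and $-\varepsilon$ to the stronger. Since savings are at most one, this loses at most $|\varepsilon|r^2/c$.

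(c) In $L^2(m)$ we have
$$\int\rho_\psi\,dG=\|\psi-m'/m\|^2-\|m'/m\|^2.$$
The feasible set in (3.2) is convex, and it is closed by Fatou's lemma. So $\psi^*$ is the projection of $m'/m$ on this set. If $\rho^*$ were constant, it would equal $-V(G)<0$, contradicting the minimaxity of $X_1$.

Mixing $\psi_k$ with a vanishing proportion of $\psi^\circ$ gives a feasible maximizing sequence, so $\psi_k\to\psi^*$ in $L^2(m)$. The formula and the local bounds in (a) give the stated convergence. ∎

The next lemma reduces an arbitrary estimator to a scalar rule. For $\delta\in\mathcal D$, let $\psi_G(x)$ be the average over $i$ of $E(\delta_i-X_i\mid X_i=x)$, the other observations being independent with density $m$.

**Lemma A.2.** We have $\psi_G\in\Psi$, and
$$-\int\rho_{\psi_G}dG\ge\Delta(G,\delta),\qquad\Gamma_G(\rho_{\psi_G})\le2k^{-1/2}.$$
If another prior $\tilde G$ has marginal $\tilde m$ with $d=\int(\tilde m-m)^2/m\le1/k$, then
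$$\sup_t|\rho_{\psi_{\tilde G}}(t)-\rho_{\psi_G}(t)|\le C(kd)^{1/2}.$$

*Proof.* By Jensen's inequality, $\rho_{\psi_G}(t)\le k^{-1}\sum_iE(D_i\mid\theta_i=t)$. This proves the first two assertions. For $w$ as in (3.1), Lemma 2.1 gives
$$\int\rho_{\psi_G}w\,dG\le k^{-1}E\Big\{s-\sum_iw(\theta_i)\Big\}_+\le k^{-1}(1+k^{1/2}/2).$$

For the last assertion, let $\ell$ be the likelihood ratio of $k-1$ observations from $\tilde m$ to $k-1$ observations from $m$. Then $E(\ell-1)^2=(1+d)^{k-1}-1\le2kd$. The Cauchy–Schwarz inequality and (1.1) give
$$E(\psi_{\tilde G}-\psi_G)^2(t+Y)\le2kd(1+\sqrt M)^2.$$
The triangle inequality for $(1+\rho)^{1/2}$ completes the proof. ∎

We also need the extremal band-limited majorant of $x_+$, which belongs to the theory of Graham and Vaaler (1981) and Littmann (2006). Its properties can be checked directly. Put
$$Q(x)=\frac{\cos^2\pi x}{\pi^2}\Big\{1-|x|\sum_{l\ge0}\big(|x|+l+\tfrac12\big)^{-2}\Big\}.$$
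By convexity the sum is at most $1/|x|$, so $Q\ge0$. The partial fraction expansion of $\pi^2/\cos^2\pi x$ gives
$$x_++Q(x)=\frac{\cos^2\pi x}{\pi^2}\Big\{1+x\sum_{l\ge0}\big(l+\tfrac12-x\big)^{-2}\Big\},$$
an entire function of exponential type $2\pi$. Let $L$ be its second derivative.

The asymptotic expansion of the trigamma function shows that $Q$, $Q'$ and $L$ are $O(x^{-2})$. By the Paley–Wiener theorem, $\hat L(\xi)=\int e^{-i\xi x}L(x)dx$ vanishes for $|\xi|\ge2\pi$. Since $Q''$ equals $L$ minus a unit mass at zero, $\hat Q(\xi)=\xi^{-2}$ for $|\xi|\ge2\pi$. Poisson summation at the half-integers, where $Q$ vanishes, gives
$$\int Q=-2\sum_{l\ge1}(-1)^l(2\pi l)^{-2}=\frac1{24}.$$

For $\omega>0$, put $h=2\pi/\omega$, $Q_h(x)=hQ(x/h)$ and $L_h(x)=L(x/h)/h$. Then $\int Q_h=h^2/24$, the spectrum of $L_h$ lies in $[-\omega,\omega]$, and every bounded Lipschitz $f$ satisfies
$$f=f*L_h-f''*Q_h,\qquad |f''*Q_h|=|f'*Q_h'|\le Ch\|f'\|_\infty. \tag{A.1}$$

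Fix an even Schwartz function $\zeta$ with $0\le\zeta\le\zeta(0)=1$ and spectrum in $[-1,1]$. Let
$$\mathcal N=\{\tilde G:\ \sup_x|F_{\tilde G}(x)-F_G(x)|\le2\varepsilon_k\}.$$

**Lemma A.3.** Fix $0<\eta<1$ and let $\omega^2=(1-\eta)\log k$. For all sufficiently large $k$, all $G$, all $\tilde G\in\mathcal N$ and all bounded $f$,
$$\Big|\int f*L_h\,d(\tilde G-G)\Big|\le C\|f\|_\infty\{\tau_k(G)+k^{-\eta/3}\}.$$

*Proof.* Choose $K$ with $\hat K(\xi)=e^{\xi^2/2}$ on $|\xi|\le\omega+1$, cut off smoothly so as to vanish for $|\xi|\ge\omega+2$. Then
$$\|K'\|_1\le C\|\xi\hat K\|_2+C\|(\xi\hat K)'\|_2\le Ce^{(\omega+3)^2/2}.$$
Let $P$ be bounded with spectrum in $[-\omega,\omega]$, and let $\zeta_B=\zeta(\cdot/B)$. Then $P\zeta_B=(P\zeta_B)*K*\phi$. Integration by parts gives
$$\Big|\int P\zeta_B\,d(\tilde G-G)\Big|\le2\varepsilon_k\|P\zeta_B\|_1\|K'\|_1\le\|P\|_\infty k^{-\eta/2+o(1)},$$
because $B=k^{o(1)}$ and $\varepsilon_k=k^{-1/2+o(1)}$.

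Now $\int(1-\zeta_B)dG\le C\tau_k(G)$. The case $P=1$ gives the same bound for $\tilde G$, up to $k^{-\eta/3}$. Taking $P=f*L_h$ and writing $P=P\zeta_B+P(1-\zeta_B)$ proves the lemma. ∎

### A.2 Proof of Theorem 3.1

For $k<k_0$, part (a) is immediate from Theorem 2.1, and (b) and (c) hold by enlarging $C$. Let $k$ be large, and regard $J$ as uniformly distributed and independent of $X$.

*Coverage.* At a fixed $x$, apply Hoeffding's (1963) inequality first to the observations given $J$, and then to the sampling of $J$ without replacement. Before rounding, the empirical distribution function differs from $F_{G_\theta}(x)$ by more than $\varepsilon_k/2$ with probability at most $4\exp(-n\varepsilon_k^2/8)$. A union bound over $k$ quantiles of $F_{G_\theta}$, with an error of at most $2/k$ for the grid and the rounding, gives
$$P_\theta(G_\theta\notin\mathcal G_J)\le1/k. \tag{A.2}$$
Under a prior $G$, the same bound holds with $G$ in place of $G_\theta$.

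*Part (a).* Write $\rho_J=\rho_{\psi_J}$. When $i\notin J$, neither $\psi_J$ nor $\chi_i$ depends on $X_i$. Convexity therefore gives
$$D_i(\theta,\bar\delta)\le E_\theta\{1(i\notin J)\,\chi_i\,\rho_J(\theta_i)\}. \tag{A.3}$$
Thus $\bar\delta$, and hence $\hat\delta$, satisfies (1.1). Since $\chi_i>0$ implies $T\le B$, we also have $D_i(\theta,\bar\delta)\le MP_\theta(T\le B)$.

Let $N=\#\{l:|X_l|>B\}$ and $\chi=(1-N/j)_+$, so that $|\chi_i-\chi|\le1/j$. For $|S|\ge s$, (A.3) yields
$$\frac1{|S|}\sum_{i\in S}D_i(\theta,\bar\delta)\le E_\theta\Big\{\frac\chi{|S|}\sum_{i\in S}\rho_J(\theta_i)\Big\}+M\Big(\frac1j+\frac ns\Big). \tag{A.4}$$
For every $u$,
$$\frac1{|S|}\sum_{i\in S}\rho_J(\theta_i)\le u+\frac1\alpha\int(\rho_J-u)_+dG_\theta.$$
By (3.1) and (3.3), the left side is nonpositive whenever $G_\theta\in\mathcal G_J$. Using (A.2), we obtain
$$\frac1{|S|}\sum_{i\in S}D_i(\theta,\bar\delta)\le\min\{CB^{-4},\,MP_\theta(T\le B)\}. \tag{A.5}$$

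Let $\mu$ be a median of $T$ under $\theta$, so that $E_\theta T^{-2}\ge1/(2\mu^2)$. If $\mu\le2B$, then
$$CB^{-4}\le CB^{-2}E_\theta T^{-2}.$$
If $\mu>2B$, note that $T$ is a 1-Lipschitz function of $X$. Gaussian concentration about the median (Ledoux 2001) gives
$$P_\theta(T\le B)\le e^{-\mu^2/8}\le C\mu^{-4}\le CB^{-2}E_\theta T^{-2}.$$
In both cases (A.5) is at most $CB^{-2}E_\theta T^{-2}$. By convexity and (2.2),
$$\frac1{|S|}\sum_{i\in S}D_i(\theta,\hat\delta)\le\Big(\frac C{B^2}-\frac{c_0}{6B}\Big)E_\theta T^{-2}.$$
This is negative for all $\theta$ and $S$ once $k\ge k_0(\alpha,M)$.

*Lower bounds in (b) and (c).* The following argument applies both to a prior $G$ and to a fixed $\theta$ with $G=G_\theta$; write $\Delta$ for the corresponding saving. For fixed $\theta$, use (A.4) with all indices. For a prior, first integrate (A.3) over $\theta_i$, which is independent of $J$ and the other observations. In either case,
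$$-\Delta(\bar\delta)\le E\Big(\chi\int\rho_J\,dG\Big)+CB^{-4}\le E\int\rho_J\,dG+E(1-\chi)+CB^{-4}.$$
Moreover, $E(1-\chi)\le EN/j\le C\{\tau_k(G)+B^{-2}\}$ and $\Delta(\hat\delta)\ge\Delta(\bar\delta)-1/B$.

When $G\in\mathcal G_J$, we have $\mathcal G_J\subset\mathcal N$. It follows from (3.3) and (A.2) that if $\psi\in\Psi$ satisfies $\Gamma_{\tilde G}(\rho_\psi)\le0$ for all $\tilde G\in\mathcal N$, then
$$\Delta(\hat\delta)\ge-\sup_{\tilde G\in\mathcal N}\int\rho_\psi\,d\tilde G-C\{\tau_k(G)+B^{-1}\}. \tag{A.6}$$

Take $\eta=1/2$ in Lemma A.3. Together with (A.1), it shows that
$$\Big|\int f\,d(\tilde G-G)\Big|\le C(\|f\|_\infty+\|f'\|_\infty)\{(\log k)^{-1/2}+\tau_k(G)\},\qquad\tilde G\in\mathcal N. \tag{A.7}$$
Apply this to $\rho_\psi$ and to $(\rho_\psi-u)_+$ with $-1\le u\le M-1$. By Lemma A.1(a), both $\int\rho_\psi\,dG$ and $\Gamma_G(\rho_\psi)$ change by at most
$$\varepsilon=C\{(\log k)^{-1/2}+\tau_k(G)\}$$
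over $\mathcal N$, uniformly in $\psi\in\Psi$. So every rule feasible for $V^\varepsilon(G)$ may be used in (A.6). Lemma A.1(b) gives the lower bounds when $\varepsilon\le c/r^2$. Otherwise they are trivial, since $\Delta(\hat\delta)\ge0$ and $V(G)\le1$.

*Upper bound in (b).* Lemma A.2 gives $V_{k,s}(G)\le V^\varepsilon(G)$ with $\varepsilon=-2k^{-1/2}$. Apply Lemma A.1(b), or the bound $V_{k,s}\le1$ if $|\varepsilon|>c/r^2$. ∎

### A.3 Proof of Theorem 4.1

Lemma A.1(b) shows that $\lambda<\infty$. The moment assumption gives $\tau_k(G)=o(1/\log k)$. Put $\kappa=\Sigma/24$.

Both halves of the proof use a sequence $\rho_k=\rho_{\psi_k}$ converging to $\rho^*$ as in Lemma A.1(c). For large $k$ these functions are analytic and not constant. Let $u_k$ minimize
$$\Lambda_k(u)=\alpha u+\int(\rho_k-u)_+dG.$$
Then $G(\rho_k>u_k)=\alpha$. Also $u_k\to u^*$, because $\Lambda_k$ converges uniformly to a convex function whose unique minimizer is $u^*$.

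For any level $u$, the function $f=(\rho_k-u)_+$ satisfies
$$f''=\nu+q,\qquad q=\rho_k''\,1(\rho_k>u),$$
where $\nu$ is the positive measure with mass $|\rho_k'(x)|$ at each root of $\rho_k(x)=u$. The functions $f'$ and $q$ are uniformly bounded, so $\nu$ has uniformly bounded mass on unit intervals.

Let $f^*$, $\nu^*$, $q^*$ be the corresponding objects for $\rho^*$ and $u^*$. If $u\to u^*$ as $k\to\infty$, then $f'\to f^{*\prime}$ and $q\to q^*$ locally uniformly off the discrete set $\{\rho^*=u^*\}$. Integration by parts then shows that $\int a\,d\nu\to\int a\,d\nu^*$ for every Schwartz function $a$. It also gives
$$\Sigma=\int g\,d\nu^*=-\int f^{*\prime}g'-\int q^*g<\infty. \tag{A.8}$$

*The saving of $\hat\delta$.* Fix $0<\eta<1$, and let $\omega^2=(1-\eta)\log k$ and $h=2\pi/\omega$. Let $\psi_k$ attain $V^\varepsilon(G)$ to within $h^3$, where $\varepsilon=(\kappa+\eta)h^2$. Lemma A.1(c) applies to this sequence.

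Take any $\tilde G_k\in\mathcal N$. By (A.7), $\tilde G_k\to G$ weakly. Let $f=(\rho_k-u_k)_+$. Since $\nu*Q_h\ge0$, (A.1) and Lemma A.3 give
$$\int f\,d(\tilde G_k-G)\le\int(f''*Q_h)\,g-\int q*Q_h\,d\tilde G_k+o(h^2). \tag{A.9}$$

The first term on the right equals $-\int f'(g'*Q_h)$. Because $h^{-2}g'*Q_h\to g'/24$ in $L^1$, this term is $-(h^2/24)\int f^{*\prime}g'+o(h^2)$. Next, $h^{-2}q*Q_h$ converges to $q^*/24$ boundedly, and locally uniformly off a closed $G$-null set. Hence the second integral is $(h^2/24)\int q^*g+o(h^2)$.

By (A.8), the right side of (A.9) is $(\kappa+o(1))h^2$. As the sequence $\tilde G_k$ was arbitrary, (3.1) gives
$$\sup_{\tilde G\in\mathcal N}\Gamma_{\tilde G}(\rho_k)\le\Gamma_G(\rho_k)+(\kappa+o(1))h^2\le0$$
for large $k$. The same calculation with $f=\rho_k$, for which there are no atoms, gives
$$\sup_{\tilde G\in\mathcal N}\int\rho_k\,d(\tilde G-G)=o(h^2).$$
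Now (A.6) yields
$$\Delta(G,\hat\delta)\ge V(G)-\lambda(\kappa+\eta)h^2-o(h^2).$$
Since $\kappa h^2=\pi^2\Sigma/(6\omega^2)$, letting $\eta\downarrow0$ proves the required lower bound.

*The bound on $V_{k,s}(G)$.* If $\kappa=0$, Theorem 3.1(b) suffices. Otherwise fix $0<\eta<\kappa/2$, and now let $\omega^2=(1+\eta)\log k$ and $h=2\pi/\omega$. Choose $\delta\in\mathcal D$ attaining $V_{k,s}(G)$ to within $1/k$, and let $\psi_k$ be its reduction $\psi_G$. By Theorem 3.1(b) and Lemma A.2, Lemma A.1(c) applies.

We shall construct priors $\tilde G=\tilde G_k$ such that, for large $k$,
$$\int(\tilde m-m)^2/m\le k^{-1-\eta+o(1)},\qquad \Gamma_{\tilde G}(\rho_k)\ge\Gamma_G(\rho_k)+(\kappa-\eta)h^2. \tag{A.10}$$
Lemma A.2, applied to the same $\delta$ under $\tilde G$, then gives $\Gamma_{\tilde G}(\rho_k)\le o(h^2)$. Hence $\Gamma_G(\rho_k)\le-(\kappa-2\eta)h^2$ for large $k$, and
$$V_{k,s}(G)\le V(G)-\lambda(\kappa-2\eta)h^2+o(h^2).$$
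Letting $\eta\downarrow0$ will finish the proof.

*Construction of $\tilde G$.* Fix a small $\eta_1>0$. Choose finitely many roots $x_i$ of $\rho^*=u^*$ such that the numbers $d_i=g(x_i)|\rho^{*\prime}(x_i)|$ are positive and $\sum d_i/24\ge\kappa-\eta_1$. Put
$$a_i(x)=(1-\eta_1)\,g(x_i)\,\zeta\{(x-x_i)/b\}.$$
Fix $b>0$ so small that
$$\sum_ia_i\le g,\qquad\sum_i\int_{x\ne x_i}a_i\,d\nu^*\le\eta_1.$$
The first inequality can be arranged because $g$ is continuous and has a polynomial lower bound, while $\zeta$ decreases rapidly. The second follows from dominated convergence.

Let $y_i\to x_i$ be the root of $\rho_k=u_k$ near $x_i$. Let $\Pi_i$ place mass $h$ at each point $y_i+(l+\frac12)h$, $l\in\mathbb Z$, and define
$$\tilde G=G+\sum_ia_i\,(\Pi_i-dx).$$
This measure is nonnegative. By Poisson summation, the Fourier transform of $\tilde G-G$ is a sum of translates of the $\hat a_i$ by nonzero multiples of $\omega$, with coefficients of modulus one. It vanishes on $|\xi|<\omega-1/b$, and each of its derivatives is bounded uniformly in $k$. Thus $\tilde G$ is a probability measure for large $k$. By Plancherel's theorem, for every fixed integer $l$,
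$$\int(1+x^2)^l(\tilde m-m)^2dx\le C\omega^Ce^{-(\omega-1/b)^2}=k^{-1-\eta+o(1)}.$$
Since $m$ inherits a polynomial lower bound from $g$, the first part of (A.10) follows.

*The second part of (A.10).* Let $\beta$ have period one, with $\beta(v)=1/24-v^2/2$ for $|v|\le1/2$. Then $\beta$ has mean zero, $|\beta|\le1/12$, and $\beta(v)\ge1/24-v^2/2$ for all $v$. The second derivative of $h^2\beta\{(x-y_i)/h\}$ is $\Pi_i-dx$. Therefore, for $f=(\rho_k-u)_+$,
$$\int f\,d(\tilde G-G)=h^2\sum_i\int\beta\Big(\frac{x-y_i}h\Big)\big\{a_i\,d\nu+(a_i''f+2a_i'f'+a_iq)\,dx\big\}. \tag{A.11}$$
This is $O(h^2)$ uniformly over bounded $u$. Consequently a minimizer $\tilde u_k$ in (3.1) for $\Gamma_{\tilde G}(\rho_k)$ also tends to $u^*$.

Take $u=\tilde u_k$ in (A.11), and let $\tilde y_i\to x_i$ be the root of $\rho_k=\tilde u_k$ near $x_i$. The coefficient of $dx$ in braces converges in $L^1$, so its integral against the oscillating factor tends to zero by the Riemann–Lebesgue lemma. The atoms of $a_i\,d\nu$ other than $\tilde y_i$ have total mass, summed over $i$, at most $\eta_1+o(1)$. Hence
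$$\int f\,d(\tilde G-G)\ge\sum_i(1-\eta_1+o(1))\,d_i\Big\{\frac{h^2}{24}-\frac{(\tilde y_i-y_i)^2}2\Big\}-\Big(\frac{\eta_1}{12}+o(1)\Big)h^2.$$

On the other hand, since $G(\rho_k>u_k)=\alpha$, the difference $\Lambda_k(\tilde u_k)-\Lambda_k(u_k)$ is the $G$-integral of $|\rho_k-\tilde u_k|$ over the set where $\rho_k$ lies between $u_k$ and $\tilde u_k$. Keeping only the intervals between $y_i$ and $\tilde y_i$ gives
$$\Lambda_k(\tilde u_k)-\Lambda_k(u_k)\ge(1-o(1))\sum_id_i\frac{(\tilde y_i-y_i)^2}2.$$

The left sides of the last two displays add up to $\Gamma_{\tilde G}(\rho_k)-\Gamma_G(\rho_k)$. For large $k$, the terms in $(\tilde y_i-y_i)^2$ have a nonnegative sum. Thus
$$\Gamma_{\tilde G}(\rho_k)-\Gamma_G(\rho_k)\ge\big\{(1-\eta_1)(\kappa-\eta_1)-\eta_1/12-o(1)\big\}h^2.$$
For sufficiently small $\eta_1$, this is the second part of (A.10). ∎
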